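# A direct proof of the existence theorem for linear systems with strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna and Rodríguez gave two conditions, expressed through evenly convex hulls, each equivalent to the consistency of a linear system in $\mathbb{R}^n$ with at least one strict inequality. The system may have any number of strict inequalities, weak inequalities and equations. We give a short, self-contained proof of their theorem in full generality. Two of its three implications follow from the definitions, and the third adds a multiple of a least-norm vector to a separating vector. The proof uses no auxiliary system, no division into cases and no earlier existence theorem.

**AMS classification:** 15A39; 90C34; 52A20.

**Keywords:** semi-infinite linear systems; strict inequalities; evenly convex hull; existence theorems.

## 1. Introduction

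We consider systems in the unknown $x\in\mathbb{R}^n$ of the form

$$\sigma=\{a_t'x>b_t,\ t\in S;\ \ a_t'x\ge b_t,\ t\in W;\ \ a_t'x=b_t,\ t\in E\},\tag{1.1}$$

where $a_t\in\mathbb{R}^n$ and $b_t\in\mathbb{R}$. The index sets are pairwise disjoint, of any cardinality, and $S\ne\emptyset$. The system is called *consistent* if it has a solution. Our aim is to simplify the proof of the characterization of consistency due to Goberna and Rodríguez [7, Theorem 3.1].

For finite systems, the question is answered by the classical theorems of Gordan [8], Carver [1], Motzkin [10] and Kuhn [9]. Zhu [12] and Fan [3] settled the case of arbitrarily many weak inequalities. For infinite systems with strict inequalities, Goberna, Jornet and Rodríguez [6] found necessary conditions which are sufficient under a closedness assumption. That assumption was removed in [7] by means of Fenchel's evenly convex sets [4], confirming a conjecture of Martínez-Legaz. Related later work includes [5], on strict convex inequalities, and the monograph [2].

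The proof in [7] is the simplest earlier one known to us, although we have not been able to consult the arguments in [2] and [5]. It has two stages. First, a lemma treats systems made only of strict inequalities, using the theorem of Fan and a description of closed convex cones from [11]. Then $\sigma$ is replaced by an equivalent strict system indexed by $S\times W\times E\times\mathbb{R}_+\times\mathbb{R}$. Table 1 compares it with the proof given here.

| | Proof in [7] | Present proof |
|---|---|---|
| Structure | three implications for strict systems, then a reduction | three implications for $\sigma$ itself |
| Theorems quoted | Fan's theorem; [11, Corollary 11.7.2] | none |
| Auxiliary system | indexed by five parameters | none |
| Closed cones of $\sigma$ and of the auxiliary system | must be shown equal (left to the reader) | not needed |
| Construction of a solution | three cases | one formula |
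| Empty $W$ or $E$ | set aside as simpler | covered by the same argument |

*Table 1*

Several ingredients come from [7]: Lemma 2.1, the passage from $x$ to $\binom{x}{-1}$, and the recovery of weak inequalities from half-lines of strict ones. Combining a strict homogeneous solution with a weak solution also appears there, as we explain after the proof. Separation by a nearest point is classical. The simplification consists in reversing the cycle of implications, so that the only substantial step takes place between the two dual conditions. There it requires only a sum of two vectors and the evident inclusions (3.1).

Section 2 contains the one fact about evenly convex hulls that we need, and Section 3 proves the theorem.

We end this section with the notation. The zero vector of $\mathbb{R}^p$ is $0_p$, and $\|\cdot\|$ is the Euclidean norm. For $X\subset\mathbb{R}^p$, $\operatorname{cl}X$ is its closure and $\operatorname{cone}X$ is the smallest convex cone containing $X\cup\{0_p\}$. As in [7], we put $\mathbb{R}_+X=\{\mu y\mid\mu\ge0,\ y\in X\}$ and $\mathbb{R}X=\{\mu y\mid\mu\in\mathbb{R},\ y\in X\}$, both sets being $\{0_p\}$ when $X=\emptyset$. Thus they always contain $0_p$. A vector $z$ is *positive* (*nonnegative*) *on* $X$ if $z'y>0$ ($z'y\ge0$) for every $y\in X$.

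## 2. The evenly convex hull

The *evenly convex hull* of $X\subset\mathbb{R}^p$, written $\operatorname{eco}X$, consists of the points lying in every open halfspace that contains $X$. If there is no such halfspace, it is $\mathbb{R}^p$. The following lemma, which is (2.1) in [7], restates this definition at the origin.

**Lemma 2.1.** *For nonempty $X\subset\mathbb{R}^p$, we have $0_p\notin\operatorname{eco}X$ if and only if some vector is positive on $X$.*

**Proof.** If $\{y\mid z'y>\alpha\}$ contains $X$ but not $0_p$, then $\alpha\ge0$, so $z$ is positive on $X$. Conversely, if $z$ is positive on $X$, then $\{y\mid z'y>0\}$ is an open halfspace containing $X$ but not $0_p$. $\square$

## 3. Existence of solutions

Write $c_t=\binom{a_t}{b_t}$, $v=\binom{0_n}{-1}$, and $C_I=\{c_t\mid t\in I\}$ for a set of indices $I$. The theorem involves the sets

$$D=C_S+\mathbb{R}_+C_W+\mathbb{R}C_E,\qquad K=\operatorname{cl}\operatorname{cone}\big[C_S\cup C_W\cup C_E\cup(-C_E)\big].$$

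Since $K$ is a convex cone containing $C_S$, $\mathbb{R}_+C_W$ and $\mathbb{R}C_E$,

$$C_S\subset D\subset C_S+K\subset K.\tag{3.1}$$

**Theorem 3.1** ([7, Theorem 3.1]). *For any system $\sigma$ as in (1.1), with $S\neq\emptyset$, these statements are equivalent:*

(i) *$\sigma$ is consistent;*

(ii) $0_{n+1}\notin\operatorname{eco}(D\cup\{v\})$;

(iii) *$0_{n+1}\notin\operatorname{eco}D$ and $\binom{0_n}{1}=-v\notin K$.*

**Proof.** We read each condition on an evenly convex hull through Lemma 2.1.

(i) $\Rightarrow$ (iii) Let $x$ solve $\sigma$ and put $z=\binom{x}{-1}$, so that $z'c_t=a_t'x-b_t$. Then $z$ is positive on $C_S$ and nonnegative on the generators of $K$, hence on $K$. Therefore $z$ is positive on $D\subset C_S+K$. Moreover $-v\notin K$, because $z'(-v)=-1$.

(iii) $\Rightarrow$ (ii) Let $z$ be positive on $D$, and let $u$ be a point of least norm in the nonempty closed convex set $v+K$. Since $-v\notin K$, we have $u\ne0_{n+1}$. For $y\in v+K$, the function $\theta\mapsto\|u+\theta(y-u)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative at $0$ is thus nonnegative, that is, $u'y\ge\|u\|^2$. Taking $y=v$, and then $y=u+k$ with $k\in K$, we get

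$$u'v>0\qquad\text{and}\qquad u'k\ge0\ \text{ for all }k\in K.$$

As $D\subset K$, the vector $z+\lambda u$ is positive on $D$ for every $\lambda\ge0$. For large $\lambda$ it is also positive on $\{v\}$.

(ii) $\Rightarrow$ (i) Let $z$ be positive on $D\cup\{v\}$. Since $z'v>0$, after multiplying by a positive scalar we may write $z=\binom{x}{-1}$. Then $x$ satisfies the strict inequalities of $\sigma$, because $C_S\subset D$. Fix $s\in S$ and let $g\in C_W\cup C_E\cup(-C_E)$. For all $\lambda\ge0$ we have $c_s+\lambda g\in D$, so $z'c_s+\lambda z'g>0$. This forces $z'g\ge0$. Hence $x$ also satisfies the weak inequalities and the equations. $\square$

The proof produces a solution explicitly. In the step (iii) $\Rightarrow$ (ii), write $z=\binom{a}{\alpha}$ and rescale $u$ to the form $\binom{\bar x}{-1}$. Then

$$x=\frac{a+\lambda\bar x}{\lambda-\alpha}$$

solves $\sigma$ for every $\lambda\geq0$ with $\lambda>\alpha$. The three formulas in the proof of [7, Lemma 3.1], for $\alpha<0$, $\alpha=0$ and $\alpha>0$, correspond to $\lambda=0$, $\lambda=1$ and $\lambda=2\alpha$, respectively.

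The existence theorem for weak systems, on which the proof in [7] relies, can now be deduced as a corollary.

**Corollary 3.1** (Fan [3]). *A system $\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}$ in $\mathbb{R}^n$ is consistent if and only if $\binom{0_n}{1}$ does not belong to $L=\operatorname{cl}\operatorname{cone}[C_W\cup C_E\cup(-C_E)]$.*

**Proof.** Add a new first variable $x_0$ and the inequality $x_0>0$, which does not affect consistency. For the enlarged system, every point of $D$ has first coordinate $1$, so $0_{n+2}\notin\operatorname{eco}D$. Also $K=\mathbb{R}_+\times L$. Condition (iii) of Theorem 3.1 therefore reduces to $\binom{0_n}{1}\notin L$. $\square$

Take $E=\emptyset$ and let $C_W$ be any closed convex cone that omits $\binom{0_n}{1}$. Corollary 3.1 then gives a vector which is nonnegative on the cone and negative at that point. Up to a linear change of coordinates, this is the separation of an arbitrary point from a closed convex cone not containing it. So the least-norm step, which is the only part of the proof going beyond direct verification, establishes a fact that the theorem itself contains.
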